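\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}

\begin{document}

\title{The Worst Subgaussian Collision Channel in Multi-player Bandits Has Three Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In no-sensing multi-player bandits with collision-dependent rewards, players signal over a binary-input channel about which they know only two things: both output distributions are $\sigma$-subgaussian, and their means lie on opposite sides of a known interval. The regret bound of Shi and Shen is expressed through the worst-case capacity and random coding exponent of this class, which they leave unevaluated. We determine both exactly, at every signal-to-noise ratio. The Gaussian channel never minimizes capacity. The unique minimizer is an errors-and-erasures channel with three equally spaced reward values, and the same holds for Gallager's function $E_0(\rho)$ at every $\rho\in(0,1)$. An explicit additive decoder attains the worst-case exponent over the whole class. From the Gaussian critical rate up to capacity, no fixed-length protocol does better, even with feedback. We also characterize the smooth $f$-divergences for which Gaussian rewards are least favorable. For $E_0(\rho)$, they are least favorable exactly when $\rho$ is an integer.
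\end{abstract}

\section{Introduction}

In multi-player multi-armed bandits (MP-MAB), players who cannot talk can still exchange information by colliding on purpose \cite{sic}. If collisions are not announced, the listener has to infer them from her rewards. Shi and Shen \cite{ec3} studied the case where a collision lowers the mean reward without eliminating it. Their EC3 algorithm treats each arm as a noisy channel and protects its messages with error-correction codes.

The players do not know this channel. They know that rewards are $\sigma$-subgaussian, with mean at least $\mu_{\min}$ without a collision and at most $\nu_{\max}$ with one. The regret bound in \cite{ec3} is therefore written in terms of a worst-case capacity $C$ and error exponent $E_r$. Neither quantity is computed there, and no decoder is given that attains them without knowing the reward distributions. This leads to our question: \emph{which subgaussian rewards make collisions hardest to hear, and how much can be communicated against them?}

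The obvious candidate is the additive white Gaussian noise (AWGN) channel, the example used in \cite{ec3}. It meets every subgaussian constraint with equality, and it minimizes both the Kullback--Leibler divergence and the Bhattacharyya distance between the two reward distributions. It is nevertheless not the answer. Our contributions are as follows.

\begin{itemize}
\item We find the channel that minimizes capacity, and the one that minimizes Gallager's function $E_0(\rho)$ for each $\rho\in(0,1)$. Each is unique and has exactly three outputs, whatever the signal-to-noise ratio. Its parameters come from two scalar equations, solved one after the other (Theorem~\ref{thm:main}).

\item We give an explicit decoder that attains the resulting exponent on all admissible channels at once. A matching converse covers all fixed-length interactive protocols, at every rate from the AWGN critical rate to capacity (Theorem~\ref{thm:rel}). Above the critical rate, the exponent is strictly smaller than the Gaussian one.

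\item We show that the AWGN channel minimizes a smooth $f$-divergence over the class if and only if that divergence is a mixture of power divergences of orders in $[0,1]$ (Theorem~\ref{thm:f}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} states the problem. Section~\ref{sec:design} constructs the channel and the decoder, and Section~\ref{sec:theory} proves them optimal. Extensions, a numerical example and conclusions follow in Sections~\ref{sec:ext}--\ref{sec:conc}.

\section{Related Work}\label{sec:related}

\textbf{Communication through collisions:} Forced collisions were used to share arm statistics in \cite{sic}. With zero collision rewards and no sensing they form a Z-channel \cite{ecsic}. Later algorithms need less prior knowledge \cite{huang} or allow an unknown collision reward \cite{pbj}. A recent line of work studies the collision channel itself, including its error exponents, universal decoding and noisy collisions \cite{banditchannel,sync,symbreak}. Its bandit channels have Bernoulli rewards. There the means determine the channel, so our question does not arise.

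\textbf{Worst-case binary-input channels:} The closest predecessor is the work of Shamai and Verd\'u \cite{sv}. For additive noise under a power constraint, they showed that the least favorable law is in general a mixture of two lattice distributions. Divergence constraints are treated in \cite{mv}. When the two output laws are unrelated, as they are here, and have given means and equal variances, Nishiyama \cite{nishiyama} showed that a binary symmetric channel minimizes the Jensen--Shannon divergence, which is the mutual information for uniform inputs. Extremes of $E_0$ at fixed capacity are found in \cite{glm}.

\textbf{Subgaussian classes:} The Gaussian bound on the exponential risk of a linear test is known to hold for all subgaussian laws \cite{jn}. This is essentially the endpoint $\rho=1$ of our problem, and we do not claim its value as new. That bound and \cite{nishiyama} give lower bounds on the worst-case capacity, but we know of no earlier exact result. Optimal variance proxies are known for two-point laws \cite{ks,bk} and for equally spaced three-point laws \cite{ama}. Lemma~\ref{lem:sub} below is an instance of the tangency analysis in \cite{ama}, and we include a short proof. Our method of certifying an extremal law by a touching majorant is classical in moment problems \cite{karlin}. The new point is that, out of a continuum of constraints, the mean and one exponential moment suffice, and that the majorant always touches at three points.

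\section{Channel Model and Problem Formulation}\label{sec:model}

We use the model of \cite{ec3}, with $K$ arms and $2\le M\le K$ players. A player alone on arm $k$ receives a sample of $A_k$, and a colliding player receives a sample of $B_k$. Samples are independent across time slots, and each player sees only her own reward. All of these laws are $\sigma$-subgaussian. Each $A_k$ has mean at least $\mu_{\min}$, and each $B_k$ has mean at most $\nu_{\max}<\mu_{\min}$. We do not require rewards to be nonnegative, so that Gaussian rewards are admissible. Section~\ref{sec:assump} returns to this point.

Consider a receiver who obtains reward $r$. Let $X=-1$ if she is in a collision and $X=+1$ otherwise, and put
\[
\bar\mu=\frac{\mu_{\min}+\nu_{\max}}2,\qquad Y=\frac{r-\bar\mu}{\sigma},\qquad a=\frac{\mu_{\min}-\nu_{\max}}{2\sigma}.
\]
Let $\cP_a$ be the set of laws of random variables $Z$ such that
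\begin{equation}\label{eq:class}
\E Z\ge a,\qquad \E e^{s(Z-\E Z)}\le e^{s^2/2}\quad\text{for all }s\in\mathbb R .
\end{equation}
The admissible channels form the set $\cW_a$ of those for which, given either value of $X$, the law of $XY$ lies in $\cP_a$. The \emph{symmetric channel of} a law $P$ is $Y=XZ$ with $Z\sim P$. The AWGN channel $W_G$ is the symmetric channel of $\mathcal N(a,1)$.

Logarithms are natural. For $\rho\in[0,1]$ we write $n=1+\rho$, and expressions of the form $0/0$ at $\rho=0$ are read as limits. For a channel $W$ with output densities $p_+,p_-$, define
\[
\Phi_\rho(p,q)=\frac{(p^{1/n}+q^{1/n})^n-p-q}{\rho},\qquad H_\rho(W)=\frac12\int\Phi_\rho(p_+,p_-).
\]
In particular, $\Phi_0(p,q)=(p+q)\log(p+q)-p\log p-q\log q$. For uniform inputs, the mutual information, Gallager's function and the random coding exponent \cite{gallager} are
\begin{gather*}
I(W)=\log2-H_0(W),\qquad E_0(\rho,W)=\rho\log 2-\log\big(1+\rho H_\rho(W)\big),\\
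E_r(R,W)=\max_{0\le\rho\le1}\,[E_0(\rho,W)-\rho R].
\end{gather*}
The function $E_0(\cdot,W)$ is concave, with slope $I(W)$ at zero. We seek
\[
C^*=\inf_{W\in\cW_a}I(W),\qquad E_0^*(\rho)=\inf_{W\in\cW_a}E_0(\rho,W),\qquad E_r^*(R)=\sup_{0\le\rho\le1}[E_0^*(\rho)-\rho R].
\]
Both infima amount to maximizing $H_\rho$. The maximizers turn out to be symmetric, so optimizing the input distribution would give the same values.

We also use an operational quantity. In an $(N,R)$ \emph{protocol}, a message uniform on $\lceil e^{NR}\rceil$ values is given to every player except the receiver, and the game is played for $N$ slots. All players may use shared randomness. The receiver chooses her arms, and finally her guess, from her own rewards. The others may use the message and the entire past of the game, including her rewards. Let $P_e^*(N,R)$ be the infimum over protocols of the supremum of the error probability over admissible bandit instances. A block code is the special case where the receiver stays on one arm and a single sender collides with her according to a codeword.

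\section{Worst-Case Channel and Decoder Design}\label{sec:design}

\subsection{A Ternary Channel}

It is convenient to parametrize the solution by a number $u>0$ and to obtain $a$ at the end. Fix $\rho\in[0,1]$. First find $v\in[0,u)$ from
\begin{equation}\label{eq:v}
\frac{\cosh d-1}{\sinh d-\theta d}=\beta_\rho(u),\qquad\text{where } d=u-v,\quad\theta=\frac{\sinh v}{\sinh u},
\end{equation}
and
\[
\beta_\rho(u)=\frac{\cosh(\rho u/n)-\cosh^{-\rho}(u/n)}{\sinh(\rho u/n)},\qquad \beta_0(u)=\frac{\log\cosh u}{u}.
\]
Next find $\kappa>0$ such that $\psi(z)=\log(\kappa+\cosh z)$ satisfies
\begin{equation}\label{eq:kappa}
\psi(u)-\psi(v)=\frac d2\big(\psi'(u)+\psi'(v)\big).
\end{equation}
Finally set
\begin{equation}\label{eq:b}
b=\sqrt{\frac{d}{\psi'(u)-\psi'(v)}},\qquad \lambda=\frac db,\qquad a_\rho(u)=b\,\psi'(u).
\end{equation}

\begin{lemma}\label{lem:roots}
Equation \eqref{eq:v} has a unique solution, and $v=0$ if and only if $\rho=1$. Equation \eqref{eq:kappa} then has a unique solution, and $2<\kappa<1+\cosh u$. Both are continuous in $(u,\rho)$. As $u\to0$ we have $b\to\sqrt3$ and $a_\rho(u)\to0$. As $u\to\infty$ we have $a_\rho(u)\to\infty$.
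\end{lemma}

Let $W_\rho$ be the symmetric channel of the law
\begin{equation}\label{eq:P}
P_\rho(\pm b)=\frac{e^{\pm u}}{2(\kappa+\cosh u)},\qquad P_\rho(0)=\frac{\kappa}{\kappa+\cosh u},
\end{equation}
whose mean is $a_\rho(u)$. In bandit terms, the arm pays $\bar\mu-\sigma b$, $\bar\mu$ or $\bar\mu+\sigma b$, and a collision swaps the probabilities of the two outer values.

\subsection{The Decoder}

With the same parameters, define
\begin{equation}\label{eq:h}
h(y)=c_0+c\,(e^{-\lambda y}+\theta\lambda y),\qquad
c=\frac{2^\rho\cosh^\rho(u/n)\sinh(\rho u/n)}{\rho\,(\sinh d-\theta d)},\qquad c_0=\frac{2^\rho-1}{\rho}-c .
\end{equation}
This linear-exponential loss decreases up to $y_0=\lambda^{-1}\log(1/\theta)$, with $y_0=\infty$ if $\theta=0$, and increases afterwards. Since $\theta=\sinh(u-d)/\sinh u<e^{-d}$, we have $b<y_0$. The clipped loss
\[
\tilde h(y)=h(\min\{y,y_0\})
\]
is nonincreasing and at most $h$. For $\rho\in(0,1]$, the decoder receives $y_1,\dots,y_N$ and outputs the codeword $(x_1,\dots,x_N)$ that minimizes
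\begin{equation}\label{eq:dec}
\sum_{t=1}^N\log\big(1+\rho\,\tilde h(x_ty_t)\big).
\end{equation}
This rule needs no knowledge of the arm beyond $\mu_{\min}$, $\nu_{\max}$ and $\sigma$. Thresholding each reward at $\bar\mu$ would not work: if $a<1$ and $Z=a\pm1$ with equal probabilities, the sign of $Y$ is independent of $X$.

\section{Theoretical Analysis}\label{sec:theory}

We state the results first and then prove them.

\begin{theorem}[\textbf{Worst-case channel}]\label{thm:main}
Let $a>0$ and $\rho\in[0,1]$. There is a unique $u>0$ with $a_\rho(u)=a$, and it is continuous in $\rho$. The corresponding channel $W_\rho$ belongs to $\cW_a$ and maximizes $H_\rho$ there. For $\rho<1$ it is the only maximizer. Consequently,
\begin{equation}\label{eq:values}
C^*=\frac{u\sinh u-\cosh u\,\log\cosh u}{\kappa+\cosh u},\qquad
E_0^*(\rho)=\log\frac{\kappa+\cosh u}{\kappa+\cosh^{n}(u/n)},
\end{equation}
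where the first formula uses the parameters for $\rho=0$.
\end{theorem}

Let $C_G=I(W_G)$ and $\Rcr=\partial_\rho E_0(\rho,W_G)|_{\rho=1}$ be the capacity and the critical rate of the binary-input AWGN channel.

\begin{theorem}[\textbf{Minimax reliability}]\label{thm:rel}
For every $a>0$, the following hold.
\begin{enumerate}
\item If $0<R<C^*$, then $E_r^*(R)>0$. There are deterministic block codes of rate $R$ whose error probability is at most $e^{-N(E_r^*(R)-o(1))}$, uniformly over messages and over $\cW_a$.
\item If $R>C^*$, then $\liminf_N P_e^*(N,R)>0$.
\item We have $\Rcr<C^*$, and for all $R\in[\Rcr,C^*]$,
\[
\lim_{N\to\infty}-\frac1N\log P_e^*(N,R)=E_r^*(R)=\min_{W\in\cW_a}E_r(R,W).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:awgn}
For every $a>0$ we have $C^*<C_G$. Moreover, $E_r^*(R)=E_r(R,W_G)$ for $R\le\Rcr$, and $E_r^*(R)<E_r(R,W_G)$ for $\Rcr<R<C_G$.
\end{corollary}

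\begin{corollary}\label{cor:asym}
As $a\to0$,
\[
C_G-C^*\sim\frac{3-\sqrt2}{30}\,a^6 .
\]
As $a\to\infty$,
\[
\log2-C^*\sim e^{-a^2/2}\log2,\qquad \log2-C_G\sim\frac{\sqrt{\pi/2}}{a}\,e^{-a^2/2}.
\]
\end{corollary}

Thus the Gaussian random coding exponent is a valid guarantee for subgaussian rewards up to the critical rate, and is too optimistic above it. For weak collisions the difference is small. The worst law then tends to the three-point Gauss--Hermite rule, with masses $1/6,2/3,1/6$ at $-\sqrt3,0,\sqrt3$. For strong collisions, the worst-case equivocation exceeds the Gaussian one by a factor of order $a$.

The proofs of the lemmas and of these two corollaries are in the appendices.

\subsection{The Ternary Channel Is Admissible}

In this subsection and the next, $u$ and $\rho$ are fixed and $a=a_\rho(u)$. Equations \eqref{eq:kappa} and \eqref{eq:b} make the subgaussian bound tangent to the moment generating function at $s=-\lambda$. This local condition is enough.

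\begin{lemma}\label{lem:sub}
If $Z\sim P_\rho$, then $\E e^{s(Z-a)}\le e^{s^2/2}$ for all real $s$, with equality at $s=-\lambda$.
\end{lemma}

\subsection{No Admissible Channel Is Worse}

Equation \eqref{eq:v} plays the same role for the following pointwise inequality, which is the main step.

\begin{lemma}\label{lem:cert}
We have $\tilde h>0$, and for all $p,q\ge0$ and $y\in\mathbb R$,
\begin{equation}\label{eq:cert}
\Phi_\rho(p,q)\le p\,\tilde h(y)+q\,\tilde h(-y).
\end{equation}
Equality holds if $y\in\{0,\pm b\}$ and $p=e^{2uy/b}q$. If $\rho<1$ and $p+q>0$, it holds only then.
\end{lemma}

Let $Z$ have any law in $\cP_a$, and put $Z'=Z-\E Z+a\le Z$. Since $\tilde h$ is nonincreasing and at most $h$,
\begin{equation}\label{eq:Hstar}
\E\tilde h(Z)\le\E h(Z')\le c_0+c\big(e^{\lambda^2/2-\lambda a}+\theta\lambda a\big)=:H_\rho^* .
\end{equation}
Integrating \eqref{eq:cert} gives, for every $W\in\cW_a$,
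\begin{equation}\label{eq:upper}
H_\rho(W)\le\tfrac12\E[\tilde h(Y)\mid X=1]+\tfrac12\E[\tilde h(-Y)\mid X=-1]\le H^*_\rho .
\end{equation}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:roots}, every $a>0$ equals $a_\rho(u)$ for some $u$. By Lemma~\ref{lem:sub}, the corresponding $W_\rho$ is in $\cW_a$. For this channel, every inequality in \eqref{eq:Hstar} and \eqref{eq:upper} is an equality, by Lemmas~\ref{lem:sub} and~\ref{lem:cert} and because $b<y_0$. So $W_\rho$ is a maximizer, and evaluating $I$ and $E_0$ on \eqref{eq:P} gives \eqref{eq:values}.

Now let $\rho<1$ and let $W$ be any maximizer. By Lemma~\ref{lem:cert}, its outputs lie in $\{0,\pm b\}$, with $p_+(y)=e^{2uy/b}p_-(y)$. As $p_+$ and $p_-$ have the same total mass, $p_-(b)=p_+(-b)$. Hence $W$ is symmetric, and it can differ from $W_\rho$ only in the probability of the output $0$. Both $I$ and $E_0(\rho,\cdot)$, for $\rho>0$, decrease strictly in that probability. Therefore $W=W_\rho$.

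Different values of $u$ give different channels, so $a_\rho$ is injective for $\rho<1$. By Lemma~\ref{lem:roots} it is strictly increasing. Its limit $a_1$ is then nondecreasing. It is also nonconstant and analytic (Appendix~\ref{app:roots}), so it too is strictly increasing. Joint continuity of $a_\rho(u)$ now implies that the solution of $a_\rho(u)=a$ is continuous in $\rho$. \hfill$\square$

We record the endpoint $\rho=1$. There $v=\theta=0$, $\lambda=u/b=a$ and $h(y)=e^{-ay}$, so
\begin{equation}\label{eq:one}
H_1^*=e^{-a^2/2}=H_1(W_G).
\end{equation}

\subsection{Achievability in Theorem~\ref{thm:rel}}

By continuity of $H^*_\rho$, we have $E_0^*(\rho)/\rho\to C^*$ as $\rho\to0$. Hence $E_r^*(R)>0$ for $R<C^*$, and it is attained at some $\rho\in(0,1]$. Fix this $\rho$. We use Gallager's bound with a fixed metric, as Stiglitz did for unknown channels \cite{stiglitz}.

Put $\Lambda(y)=(1+\rho\tilde h(y))^{-1/\rho}$, so that \eqref{eq:dec} maximizes $\prod_t\Lambda(x_ty_t)$. Inequality \eqref{eq:cert} reads
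\[
(p^{1/n}+q^{1/n})^n\le p\Lambda(y)^{-\rho}+q\Lambda(-y)^{-\rho}.
\]
Taking $p=\Lambda(y)^n$ and $q=\Lambda(-y)^n$ shows that $\Lambda(y)+\Lambda(-y)\le1$.

Draw $J$ independent uniform codewords, and count ties as errors. Condition on the transmitted word and the output. By Markov's inequality, a given competitor scores at least as well with probability at most $\prod_t(2\Lambda(X_tY_t))^{-1}$. Apply the union bound, then $\min\{1,z\}\le z^\rho$, then \eqref{eq:Hstar}. For every message and every $W\in\cW_a$, the error probability averaged over the code is at most
\begin{equation}\label{eq:gal}
J^\rho\,2^{-N\rho}(1+\rho H^*_\rho)^N=J^\rho e^{-NE_0^*(\rho)} .
\end{equation}

It remains to choose one code for the whole class. We do this by the method of types \cite{ck}. Let $\chi(y)$ be $y$ rounded toward zero to a multiple of $\epsilon$ and then clipped to $[-1/\epsilon,1/\epsilon]$. The map $\chi$ is odd, takes a finite number $k_\epsilon$ of values, and satisfies $\chi(y)\ge\min\{y-\epsilon,1/\epsilon\}$. Since $0\le-\tilde h'(y)\le c\lambda e^{-\lambda y}$,
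\[
\tilde h(\chi(y))\le\tilde h(y)+c(e^{\lambda\epsilon}-1)e^{-\lambda y}+ce^{-\lambda/\epsilon}.
\]
Also $\E e^{-\lambda Z}\le e^{\lambda^2/2}$ on $\cP_a$. So if we decode from $\chi(y_t)$, the exponent in \eqref{eq:gal} loses an amount that vanishes with $\epsilon$, uniformly in $W$.

The error probability of message $j$ now has the form $\sum_\tau w_\tau(W)e_\tau(j)$. Here $\tau$ ranges over at most $S=(N+1)^{2k_\epsilon}$ joint types. The number $e_\tau(j)$ counts the misdecoded quantized output words that have joint type $\tau$ with codeword $j$, and $w_\tau(W)$ is the probability of each such word. The counts do not depend on $W$. By Markov's inequality, with probability at least $1/2$ we have $e_\tau(j)\le2S\,\E e_\tau(j)$ for all $\tau$. Hence some code with $J=2\lceil e^{NR}\rceil$ has this property for half of its messages. Delete the others. The remaining messages satisfy the quantized version of \eqref{eq:gal} up to the polynomial factor $2S$, for all $W$ at once. Letting $\epsilon\to0$ slowly with $N$ proves part 1. \hfill$\square$

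\subsection{Converse in Theorem~\ref{thm:rel}}

We adapt the change of measure used for symmetric channels with feedback \cite{dobrushin,haroutunian}. Write $I(P)$ for the capacity of the symmetric channel of $P$. Give every arm the symmetric channel $W$ of a law $P\in\cP_a$. Under any protocol, the receiver sees $Y_t=X_tZ_t$, where $Z_t\sim P$ is independent of the message, the shared randomness, the past and the actions in slot $t$.

Now draw each $Z_t$ from a law $P'$ with $\KL(P'\|P)<\infty$ instead, keeping the conditional law of the other players' rewards given $Z_t$. Each slot then gives the receiver at most $I(P')$ nats about the message. If $I(P')<R$, Fano's inequality bounds her error probability away from zero. Taking $P'=P=P_0$ proves part 2. In general, the likelihood ratio between the two games is $\prod_t\frac{dP'}{dP}(Z_t)$. The law of large numbers therefore gives
\begin{equation}\label{eq:sp}
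P_e^*(N,R)\ge e^{-N(\KL(P'\|P)+o(1))}\qquad\text{whenever }I(P')<R .
\end{equation}

We apply this along a path of pairs $(\rho,P)$. The path first runs through $(\rho,P_\rho)$ for $\rho\in[0,1]$. It continues through $(1,(1-\alpha)P_1+\alpha\,\mathcal N(a,1))$ for $\alpha\in[0,1]$. These mixtures lie in $\cP_a$ because both components do and have mean $a$. Both components have likelihood ratio $p_+/p_-=e^{2ay}$, so by \eqref{eq:one} each mixture has $H_1=\E e^{-aZ}=e^{-a^2/2}$. Thus $E_0(\rho,W)=E_0^*(\rho)$ on the whole path.

For a pair on the path, define
\[
\pi=\frac{p_+^{1/n}}{p_+^{1/n}+p_-^{1/n}},\qquad d\tilde P=\frac{\pi^{-\rho}\,dP}{1+\rho H_\rho^*}.
\]
By symmetry, $\int\pi^{-\rho}dP=\frac12\int(p_+^{1/n}+p_-^{1/n})^n=1+\rho H^*_\rho$, so $\tilde P$ is a probability law. In its symmetric channel, the posterior probability of $X=1$ is $\pi$. Hence $R:=I(\tilde P)=\int\log(2\pi)\,d\tilde P$, which is positive, and
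\begin{equation}\label{eq:tilt}
\KL(\tilde P\|P)=E_0^*(\rho)-\rho R\le E_r^*(R).
\end{equation}
Let $P'$ be the mixture of $\tilde P$ with its symmetrization, the latter having weight $\epsilon$. By convexity, $I(P')\le(1-\epsilon)R$ and $\KL(P'\|P)\le\KL(\tilde P\|P)+O(\epsilon)$. So \eqref{eq:sp} and \eqref{eq:tilt} bound the minimax exponent at rate $R$ by $E_r^*(R)$.

Differentiating the definition of $E_0$, with $W$ held fixed, gives $\partial_\rho E_0(\rho,W)=R$. By concavity, $E_r(R,W)=E_0^*(\rho)-\rho R\le E_r^*(R)$. Every admissible channel has random coding exponent at least $E^*_r(R)$, so $W$ attains the minimum in part 3.

Along the path, $R$ varies continuously from $C^*$ to $\Rcr$, so it takes every value in between. At the Gaussian end $\tilde P\ne P$, and \eqref{eq:tilt} gives $E_r^*(\Rcr)>0$. On the other hand, $E_0^*(\rho)\le E_0(\rho,W_0)\le\rho C^*$, so $E_r^*$ vanishes from $C^*$ on. Hence $\Rcr<C^*$. Together with part 1, this proves part 3. \hfill$\square$

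\section{Consequences and Extensions}\label{sec:ext}

\subsection{Code length in EC3}

The regret bound of \cite[Theorem 2]{ec3} depends on the code through the number $N'(L)$ of slots used to send $L$ bits with error probability at most $1/T$, where $T$ is the horizon. We can now evaluate it.

\begin{corollary}\label{cor:len}
With random codebooks shared before the game and the decoder \eqref{eq:dec}, one may take
\[
N'(L)=\min_{0<\rho\le1}\left\lceil\frac{\rho L\log2+\log T}{E_0^*(\rho)}\right\rceil
\]
on every admissible arm. If $T\to\infty$ and $L/\log_2T$ tends to a finite limit $\ell\ge\Rcr/E_r^*(\Rcr)$, then every fixed-length protocol with this guarantee needs $(1-o(1))N'(L)$ slots.
\end{corollary}

\begin{proof}
The first claim is \eqref{eq:gal}. For the second, let $R\in[\Rcr,C^*)$ solve $R=\ell E_r^*(R)$. Using the $\rho$ that attains $E_r^*(R)$ gives $N'(L)\le(1+o(1))\log T/E_r^*(R)$. A protocol of length $\lfloor(1-\epsilon)\log T/E_r^*(R)\rfloor$ eventually has rate above $R$. Keeping only its most reliable messages gives a protocol of rate $R$ and exponent at least $E_r^*(R)/(1-\epsilon)$, contradicting Theorem~\ref{thm:rel}.
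\end{proof}

This regime arises when a player sends the statistics of many arms in one block. If $L$ is fixed and $T\to\infty$, the best choice is $\rho=1$, and the formula reduces to the Gaussian one. The corollary makes the coding term of EC3 explicit, but it does not change the order of the regret in $T$.

\subsection{When are Gaussian rewards least favorable?}

For a convex function $f$, let $D_f(W)=\int p_-f(p_+/p_-)$, with the usual conventions.

\begin{theorem}\label{thm:f}
Let $a>0$, and let $f\in C^3(0,\infty)$ be convex with $D_f(W_G)<\infty$. Then $W_G$ minimizes $D_f$ over $\cW_a$ if and only if
\begin{equation}\label{eq:mix}
f''(r)=\int_{[0,1]}r^{\alpha-2}\,\zeta(d\alpha)
\end{equation}
for a finite nonnegative measure $\zeta$. In particular, for $\rho\in(0,\infty)$, with $E_0$ defined by the same formula as before, $W_G$ minimizes $E_0(\rho,\cdot)$ if and only if $\rho$ is an integer.
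\end{theorem}

The proof is in Appendix~\ref{app:f}. The criterion does not depend on $a$.

\subsection{Other assumptions on the rewards}\label{sec:assump}

The bound \eqref{eq:Hstar} uses \eqref{eq:class} only at $s=-\lambda$. So Theorems~\ref{thm:main} and~\ref{thm:rel} remain true if \eqref{eq:class} is imposed only for $s\le0$. In other words, only the lower tail of $A_k$ and the upper tail of $B_k$ need to be subgaussian.

The formal model of \cite{ec3} also takes rewards to be nonnegative. Our achievability results hold under this restriction. The channel $W_\rho$ satisfies it when $\sigma b\le\bar\mu$, and it is then still the worst channel. Since $\kappa<2\cosh u$, we have $b^2/3<\E Z^2\le1+a^2$. Thus $C^*$, $E_0^*$ and $E_r^*$ are unchanged whenever $\bar\mu\ge\sigma\sqrt{3(1+a^2)}$. We do not solve the restricted problem when $\sigma b>\bar\mu$.

\section{A Numerical Example}

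Take $\rho=0$ and $u=2$. Equations \eqref{eq:v}--\eqref{eq:b} give $v\approx0.831$, $\kappa\approx2.9$, $b\approx1.90$ and $a\approx1.027$. The worst channel delivers the correct symbol with probability about $0.55$, erases it with probability about $0.44$, and flips it with probability about $0.01$. Its capacity is about $0.489$ bit, against $0.503$ bit for the AWGN channel. The variance bound of \cite{nishiyama} and the Bhattacharyya bound of $1-e^{-a^2/2}$ bits each guarantee only about $0.41$ bit.

\section{Conclusion}\label{sec:conc}

We have computed the worst-case capacity and random coding exponent of the subgaussian collision channel, found a decoder that attains them, and determined the minimax reliability from the Gaussian critical rate to capacity. The rewards that minimize capacity take three values at every signal-to-noise ratio. The exact reliability at lower rates is left open. So is the worst channel when $A_k$ and $B_k$ have different variance proxies, or are required to be translates of each other.

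\appendices

\section{Preliminaries}\label{app:prelim}

We use the \emph{likelihood ratio order}: if the ratio of two positive densities on a bounded interval is strictly increasing, then the numerator gives a strictly larger mean to every bounded strictly increasing function.

Call a function on $[0,\infty)$ \emph{U-shaped} if it decreases strictly up to some $t_0\in[0,\infty]$ and increases strictly afterwards.

\begin{lemma}\label{lem:tangent}
Let $\varepsilon\in\{0,1\}$ and $F\in C^2[0,\infty)$, with $F=F'=0$ at two points $0\le t_1<t_2$. Suppose that $\omega=F''-\varepsilon F$ has everywhere the same sign as a U-shaped function. Then $F>0$ except at $t_1$ and $t_2$, and $\omega>0$ on $[0,t_1]$.
\end{lemma}

\begin{proof}
Let $G(t)=t$ if $\varepsilon=0$, and $G(t)=\sinh t$ if $\varepsilon=1$. Then
\begin{equation}\label{eq:green}
F(t)=\int_{t_i}^tG(t-s)\,\omega(s)\,ds,\qquad i=1,2 .
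\end{equation}
So $\int_{t_1}^{t_2}G(t-s)\omega(s)\,ds=0$ for all $t\ge0$. Suppose $\omega$ changed sign at most once in $(t_1,t_2)$. Take $t$ at the sign change, or $t=t_1$ if there is none. The integrand then has constant sign and finitely many zeros, a contradiction.

Hence $\omega$ has zeros $s_1<s_2$ in $(t_1,t_2)$, is negative between them, and is positive elsewhere. Formula \eqref{eq:green} proves the claim on $[0,s_1]$ and on $[s_2,\infty)$. A nonpositive minimum of $F$ on $[s_1,s_2]$ would be interior and would have $\omega\ge0$, which is impossible.
\end{proof}

We will compare two even functions. The first is
\[
\phi(t)=\tfrac12\Phi_\rho(e^t,e^{-t})=\frac{2^\rho\cosh^n(t/n)-\cosh t}{\rho},\qquad\text{with}\qquad
g:=\phi-\phi''=\frac{2^\rho}{n}\cosh^{\rho-1}(t/n).
\]
For $\theta\in[0,1)$, the second is
\[
V(t)=\min_{\xi\in\mathbb R}\,[\cosh(t-\xi)+\theta\xi\sinh t].
\]
The unique minimizer is $\xi=t-w$, where $w=w(t)$ is given by $\sinh w=\theta\sinh t$. Let
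\[
k=w'=\frac{\theta\cosh t}{\cosh w}=\frac{\theta\cosh t}{\sqrt{1+\theta^2\sinh^2t}} .
\]
Then $\theta\le k<1$, and $k$ is strictly increasing in $\theta$. Also $\tanh w=k\tanh t$ and $k'=k(1-k^2)\tanh t$. From $V'=\sinh w+\theta(t-w)\cosh t$ we get
\begin{equation}\label{eq:gtheta}
g_\theta:=V-V''=(1-k)^2\cosh w,\qquad(\log g_\theta)'=-k(2+k)\tanh t .
\end{equation}
With $\gamma=(1-\rho)/(1+\rho)\in[0,1]$, it follows that
\begin{equation}\label{eq:Q}
\big(\log(g/g_\theta)\big)'=k(2+k)\tanh t-\gamma\tanh(t/n).
\end{equation}

For any smooth $F$, the functions $(F-F'')\cosh$ and $(F-F'')\sinh$ have primitives $F\sinh-F'\cosh$ and $F\cosh-F'\sinh$. Taking $v=w(u)$ and $d=u-v$, we obtain
\begin{equation}\label{eq:ints}
\begin{aligned}
\int_0^ug\cosh&=\frac{2^\rho}{\rho}\cosh^\rho(u/n)\sinh(\rho u/n),&\int_0^ug\sinh&=\beta_\rho(u)\int_0^ug\cosh,\\
\int_0^ug_\theta\cosh&=\sinh d-\theta d,&\int_0^ug_\theta\sinh&=\cosh d-1 .
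\end{aligned}
\end{equation}

\section{Proof of Lemma~\ref{lem:roots}}\label{app:roots}

\emph{The first equation.} The map $v\mapsto\theta$ is a bijection from $[0,u)$ to $[0,1)$. By \eqref{eq:ints}, the two sides of \eqref{eq:v} are the means of $\tanh t$ under the densities on $[0,u]$ proportional to $g_\theta\cosh$ and $g\cosh$. By \eqref{eq:gtheta} and the likelihood ratio order, the left side decreases strictly in $\theta$.

At $\theta=0$ we have $g_\theta=1$, while $g$ is strictly decreasing for $\rho<1$ and constant for $\rho=1$. So the left side is at least $\beta_\rho(u)$, with equality exactly when $\rho=1$. At $\theta=1/2$, the derivative \eqref{eq:Q} is positive for $t>0$, so the left side is below $\beta_\rho(u)$. This gives a unique root, with $\theta\in[0,1/2)$.

\emph{The second equation.} Integration by parts turns \eqref{eq:kappa} into
\[
\int_v^u\Big(z-\frac{u+v}2\Big)\psi''(z)\,dz=0,
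\]
where
\begin{equation}\label{eq:psi}
\psi''(z)=\frac{1+\kappa\cosh z}{(\kappa+\cosh z)^2},\qquad
\psi'''(z)=\frac{(\kappa^2-2-\kappa\cosh z)\sinh z}{(\kappa+\cosh z)^3}.
\end{equation}
So the density on $[v,u]$ proportional to $\psi''$ must have its mean at the midpoint. The derivative of this mean in $\kappa$ is the covariance of $z$ with
\[
\partial_\kappa\log\psi''=\frac{\cosh z}{1+\kappa\cosh z}-\frac2{\kappa+\cosh z}.
\]
This function increases strictly in $z$, so the covariance is positive. On $[v,u]$, $\psi''$ is strictly decreasing when $\kappa=2$ and strictly increasing when $\kappa=1+\cosh u$. Hence there is a unique root, and it lies between these values.

Both roots are unique and locally confined to compact intervals, so they are continuous in $(u,\rho)$. For $\rho=1$ we have $v=0$, and the implicit function theorem shows that $\kappa$, and hence $a_1$, is analytic in $u$.

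\emph{The limits.} As $u\to0$ we have $\kappa\to2$. Since $b^{-2}$ is the average of $\psi''$ on $[v,u]$, it tends to $1/3$, and $a_\rho(u)\sim u/\sqrt3$. As $u\to\infty$ we have $\beta_\rho(u)\to1$. Since $\theta<e^{-d}$,
\[
\beta_\rho(u)\le\frac{\cosh d-1}{\sinh d-de^{-d}} .
\]
The right side is continuous, tends to $1/2$ as $d\to0$, and is below $1$ because $(1+d)e^{-d}<1$. Therefore $d\to\infty$. Finally,
\[
a_\rho(u)^2\ge d\,\psi'(u)\ge\frac{d\sinh u}{1+2\cosh u}\to\infty. \tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

By \eqref{eq:P}, $\log\E e^{sZ}=\psi(u+bs)-\psi(u)$. Hence
\begin{equation}\label{eq:Gamma}
\log\E e^{s(Z-a)}=\frac{s^2}2-\Gamma(u+bs),\qquad
\Gamma(z)=\frac{(z-u)^2}{2b^2}+\psi(u)+\psi'(u)(z-u)-\psi(z).
\end{equation}
Clearly $\Gamma(u)=\Gamma'(u)=0$. The definition of $b$ gives $\Gamma'(v)=0$, and \eqref{eq:kappa} then gives $\Gamma(v)=0$. This is the claimed equality, since $u-b\lambda=v$.

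By \eqref{eq:psi}, $\Gamma''=b^{-2}-\psi''$ is U-shaped. Lemma~\ref{lem:tangent} with $\varepsilon=0$ shows that $\Gamma\ge0$ on $[0,\infty)$ and that $\Gamma$ is convex on $[0,v]$. In particular $\Gamma'(0)\le\Gamma'(v)=0$. As $\Gamma$ is an even function plus a linear one, $\Gamma(-z)=\Gamma(z)-2z\Gamma'(0)\ge0$ for $z\ge0$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:cert}}

For $\rho=1$ the claim is $2\sqrt{pq}\le pe^{-\lambda y}+qe^{\lambda y}$ with $\lambda=u/b$, which is immediate. Let $\rho<1$, so that $\theta>0$.

\emph{Step 1: $g/g_\theta$ is U-shaped.} For $t>0$, the derivative \eqref{eq:Q} has the sign of $U(t)-\gamma$, where
\[
U(t)=k(2+k)\frac{\tanh t}{\tanh(t/n)} .
\]
Suppose $U(t)\le\gamma$. Then $k(2+k)\le1$, so $k<1/2$. Since $n\le2$, we have $n\sinh(2t/n)\ge2\sinh t$. Therefore
\begin{align*}
(\log U)'&\ge\frac{k'}k+\frac{2}{\sinh2t}-\frac{2}{n\sinh(2t/n)}
\ge(1-k^2)\tanh t+\frac1{\sinh t\cosh t}-\frac1{\sinh t}\\
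&=\Big(1-k^2-\frac1{1+\cosh t}\Big)\tanh t>0 .
\end{align*}
So $U-\gamma$ has at most one zero, where it passes from negative to positive.

\emph{Step 2: a one-variable inequality.} Let $F=c_0\cosh+\,cV-\phi$. This function is even, and $F(0)=0$ by the choice of $c_0$. Moreover $\omega=F''-F=g-cg_\theta$. By \eqref{eq:ints}, the choice of $c$ makes $\omega$ orthogonal to $\cosh$ on $[0,u]$, and \eqref{eq:v} makes it orthogonal to $\sinh$. Since $F(t)=\int_0^t\sinh(t-s)\omega(s)\,ds$, we get $F(u)=F'(u)=0$. By Step 1 and Lemma~\ref{lem:tangent} with $\varepsilon=1$, we have $F\ge0$ on $\mathbb R$, with zeros only at $0$ and $\pm u$.

\emph{Step 3: the inequality for $h$.} For $p,q>0$, put $t=\frac12\log(p/q)$ and $\xi=\lambda y$. Then
\begin{align*}
p\,h(y)+q\,h(-y)&=2\sqrt{pq}\,\big[c_0\cosh t+c\,(\cosh(t-\xi)+\theta\xi\sinh t)\big]\\
&\ge2\sqrt{pq}\,[c_0\cosh t+cV(t)]\ge2\sqrt{pq}\,\phi(t)=\Phi_\rho(p,q).
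\end{align*}
Equality holds exactly when $t\in\{0,\pm u\}$ and $\xi=t-w(t)$, that is, when $(t,y)$ is $(0,0)$ or $\pm(u,b)$. Letting $q\to0$ shows that $h\ge0$. If $h(y)=0$, then $\Phi_\rho(1,q)\le q\,h(-y)$ for all $q$. This is impossible, because $\Phi_\rho(1,q)/q\to\infty$ as $q\to0$. So $h>0$, and the inequality is strict when exactly one of $p,q$ vanishes.

\emph{Step 4: clipping.} For $|y|\le y_0$ nothing changes. For $y>y_0$ and $p+q>0$,
\[
p\,\tilde h(y)+q\,\tilde h(-y)\ge p\,h(y_0)+q\,h(-y_0)>\Phi_\rho(p,q),
\]
where strictness follows from $y_0>b$. The case $y<-y_0$ is symmetric. \hfill$\square$

\section{Proof of Corollary~\ref{cor:awgn}}

Uniqueness in Theorem~\ref{thm:main} gives $C^*<C_G$, and $E_0^*(\rho)<E_0(\rho,W_G)$ for $0<\rho<1$. At $\rho=0$ and, by \eqref{eq:one}, at $\rho=1$ the two functions agree.

For $R\le\Rcr$, the maximum defining $E_r(R,W_G)$ is attained at $\rho=1$, so the exponents agree. For $\Rcr<R<C_G$, the function $E_0(\rho,W_G)-\rho R$ has positive slope at $0$ and negative slope at $1$. Its maximum therefore exceeds both endpoint values. Thus $E_0^*(\rho)-\rho R<E_r(R,W_G)$ for every $\rho\in[0,1]$. The claim follows because $E_0^*$ is continuous. \hfill$\square$

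\section{Proof of Corollary~\ref{cor:asym}}

Throughout, $\rho=0$.

\emph{Large $a$.} The standard inequality $H_0\le H_1\log2$ between equivocation and the Bhattacharyya parameter \cite{arikan}, with \eqref{eq:one}, gives $H_0^*\le e^{-a^2/2}\log2$. Conversely, let $\epsilon=1/(1+e^{a^2/2})$. Let $Z=0$ with probability $\epsilon$, and $Z=a/(1-\epsilon)$ otherwise. By the Kearns--Saul inequality \cite{ks,bk}, a Bernoulli$(\epsilon)$ variable has variance proxy $(1-2\epsilon)/(2\log\frac{1-\epsilon}\epsilon)$. So $Z$ has variance proxy $(1-2\epsilon)/(1-\epsilon)^2\le1$ and mean $a$. Its symmetric channel is an erasure channel, whence $H_0^*\ge\epsilon\log2$.

For the AWGN channel, $H_0(W_G)=e^{-a^2/2}\,\E\phi(a\xi)$ with $\xi$ standard normal. Here $\phi$ and $\phi'$ decay exponentially, so $\int_{\mathbb R}\phi=\int_{\mathbb R}g=\int_{\mathbb R}dt/\cosh t=\pi$. Dominated convergence gives $\E\phi(a\xi)\sim\pi/(a\sqrt{2\pi})$.

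\emph{Small $a$.} We know that $u\sim\sqrt3\,a$, $b\to\sqrt3$ and $\kappa\to2$. By \eqref{eq:v} and the likelihood ratio order, $g/g_\theta$ is not strictly monotone on $[0,u]$. So \eqref{eq:Q} vanishes at some point of $(0,u)$, where $k=\theta_0:=\sqrt2-1$. Since $\theta\le k\le\theta\cosh u$, we get $\theta\to\theta_0$ and $v/u\to\theta_0$.

The coefficient of $z^6$ in $\log(2+\cosh z)$ is $-1/3240$. Hence the function $\Gamma$ in \eqref{eq:Gamma} satisfies
\[
3240\,u^{-6}\,\Gamma(u\tau)=\tau^6+p_u(\tau)+o(1)\quad\text{in }C^6[0,1],
\]
with $p_u$ in the span of $1,\tau,\tau^2,\tau^4$. The left side has double zeros at $v/u$ and $1$. No nonzero element of the span has double zeros at $\theta_0$ and $1$, because $(\tau-1)^2(\tau-\theta_0)^2$ has a cubic term. So these four linear conditions force $p_u$ to converge. The limit of the right side is the unique monic sextic with these double zeros and no terms in $\tau^3$ or $\tau^5$:
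\[
Q(\tau)=(\tau-1)^2(\tau-\theta_0)^2(\tau^2+2\sqrt2\,\tau+1+\sqrt2).
\]
Its Taylor coefficients of orders $2$, $4$ and $6$ at $\tau=1$ are $10\sqrt2-12$, $8+3\sqrt2$ and $1$.

Let $Z\sim P_0$ and $Z_G\sim\mathcal N(a,1)$. By \eqref{eq:Gamma}, the $j$th cumulant of $Z$ exceeds that of $Z_G$ by
\[
\delta_j=-b^j\Gamma^{(j)}(u)=-\Big(\frac{Q^{(j)}(1)}{120}+o(1)\Big)a^{6-j},\qquad2\le j\le6 .
\]
The function $s\mapsto sa-\E\log\cosh(sZ)$ has bounded second derivative. At $s=u/b$ it is stationary and equals $C^*$. Since $a-u/b=b\,\Gamma'(0)=O(a^5)$,
\[
C^*=a^2-\E\log\cosh(aZ)+O(a^{10}),\qquad\text{while}\qquad C_G=a^2-\E\log\cosh(aZ_G).
\]
The second, fourth and sixth moments of $Z$ exceed those of $Z_G$ by $\delta_2$, $\delta_4+O(a^4)$ and $\delta_6+O(a^2)$. Using $\log\cosh t=t^2/2-t^4/12+t^6/45+O(t^8)$, we conclude that
\begin{align*}
C_G-C^*&=\frac{a^2\delta_2}2-\frac{a^4\delta_4}{12}+\frac{a^6\delta_6}{45}+O(a^8)\\
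&=-\frac{a^6}{120}\big[(10\sqrt2-12)-2(8+3\sqrt2)+16\big]+o(a^6)=\frac{3-\sqrt2}{30}a^6+o(a^6). \tag*{$\square$}
\end{align*}

\section{Proof of Theorem~\ref{thm:f}}\label{app:f}

\emph{Sufficiency.} For $\alpha\in(0,1)$ and $W\in\cW_a$, H\"older's inequality and \eqref{eq:class} give
\[
\int p_+^\alpha p_-^{1-\alpha}\le\Big(\int p_+e^{-2a(1-\alpha)y}\Big)^\alpha\Big(\int p_-e^{2a\alpha y}\Big)^{1-\alpha}\le e^{-2a^2\alpha(1-\alpha)},
\]
with equality for $W_G$. Letting $\alpha\to0$ and $\alpha\to1$ shows that $W_G$ also minimizes both Kullback--Leibler divergences. So $W_G$ minimizes $D_{f_\alpha}$ for all $\alpha\in[0,1]$, where $f_\alpha''(r)=r^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$. Under \eqref{eq:mix}, $f$ is an affine function plus $\int f_\alpha\,\zeta(d\alpha)$. Since $f_\alpha\ge0$, Tonelli's theorem gives the claim.

\emph{Necessity.} Let $\eta$ be real, smooth and compactly supported. Subtract $\epsilon(\eta*\eta)''$ from one of the two Gaussian densities. For small $\epsilon>0$ the result is a probability density with the same mean. Its moment generating function at $s$ is lower by $\epsilon s^2(\int e^{sy}\eta(y)\,dy)^2$. So the perturbed channel lies in $\cW_a$, and the derivative of $D_f$ at $\epsilon=0$ must be nonnegative.

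Put $F(\ell)=e^\ell f''(e^\ell)$, and recall that $p_+/p_-=e^{2ay}$ for $W_G$. After two integrations by parts, the conditions for perturbing $p_+$ and $p_-$ are
\[
\iint(-F')(\ell)\,\eta(y)\eta(y')\,dy\,dy'\ge0,\qquad
\iint e^{\ell}(F+F')(\ell)\,\eta(y)\eta(y')\,dy\,dy'\ge0,
\]
where $\ell=2a(y+y')$. The factor $e^\ell$ can be absorbed into $\eta$.

We now use the Bernstein--Widder theorem \cite{widder}: if $G$ is continuous on $\mathbb R$ and the kernel $G(y+y')$ is positive semidefinite, then $G(\ell)=\int e^{-s\ell}\zeta(ds)$ for a nonnegative measure $\zeta$ on $\mathbb R$. Let $\zeta_1$ and $\zeta_2$ represent $-F'$ and $F+F'$. Then $\zeta_1+\zeta_2$ represents $F$. Differentiating, and using uniqueness of Laplace transforms, gives $\zeta_1=s(\zeta_1+\zeta_2)$ and $\zeta_2=(1-s)(\zeta_1+\zeta_2)$. So $\zeta_1+\zeta_2$ is carried by $[0,1]$. Substituting $\alpha=1-s$ yields \eqref{eq:mix}.

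\emph{Gallager's function.} Minimizing $E_0(\rho,\cdot)$ is the same as minimizing $D_f$ for $f(r)=-(1+r^{1/n})^n$. For this $f$,
\[
F(\ell)=\frac\rho n\,e^{-\ell/n}\,(1+e^{-\ell/n})^{\rho-1}.
\]
If $\rho$ is an integer, $F$ is a positive combination of $e^{-j\ell/n}$ for $1\le j\le\rho$, so \eqref{eq:mix} holds. Conversely, \eqref{eq:mix} makes $F$ entire. Then the residue $\rho-1$ of $F'/F$ at $\ell=i\pi n$ must be an integer. \hfill$\square$

\end{document}
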